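\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\FR}{\mathfrak{F}}
\newcommand{\Lp}{L^2(\pi)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{repmain}{Theorem \ref{thm:main}}
\newtheorem*{reprisk}{Theorem \ref{thm:risk}}
\newtheorem*{reprank}{Corollary \ref{cor:rank}}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Approximation by a rank-one variation]{Approximation of conditional expectation operators by a rank-one variation}
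\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mollenhauer and Koltai proved that the operator $[Pf](x)=\Ex[f(Y)\mid X=x]$, restricted to a suitable reproducing kernel Hilbert space, is an operator norm limit of Hilbert--Schmidt operators acting on that space. We prove their theorem by completing one square. If a finite-rank operator has error $\varepsilon$ on some unit vector, a rank-one correction lowers its least squares risk by almost $\varepsilon^2$. Every operator of nearly minimal risk is therefore close to $P$. The proof uses no vector-valued kernels, Bochner integrals, compactness, singular value decomposition or orthonormal basis. The same identity gives the optimal worst-case bound on the rank.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $X$ and $Y$ be random variables with values in a measurable space $(E,\mathcal F_E)$ and with laws $\pi$ and $\nu$. Their \emph{conditional expectation operator} is
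\[
P\colon L^2(\nu)\to\Lp,\qquad [Pf](x):=\Ex[f(Y)\mid X=x].
\]
Kernel methods estimate $P$ by operators $A\colon\HH\to\HH$, where $\HH$ is a \emph{reproducing kernel Hilbert space} (RKHS) of real functions on $E$. The error of such an operator is
\[
\norm{A-P}_{\HH\to\Lp}:=\sup_{\norm{f}_\HH=1}\norm{Af-Pf}_{\Lp}.
\]
The main theorem of Mollenhauer and Koltai \cite[Theorem 3.3]{MK} says that Hilbert--Schmidt operators make this error arbitrarily small if $\HH$ is rich enough.

\subsection*{Scope of this work}
We give a simpler proof of this theorem at full strength. The approximating operator is any finite-rank operator whose least squares risk is close to the infimum over all finite-rank operators. Such an operator exists because the risk is nonnegative, and a three-line computation bounds its error. The contribution is the argument: the statements we prove are known or follow readily from known results.

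\begin{example}[Markov transition operators]
If $(X,Y)=(X_0,X_\tau)$ for a stationary Markov process, then $P$ is the transition operator at lag $\tau$. For a process that is constant in time, $P$ is the identity of $\Lp$. When this space has infinite dimension, every finite-rank operator is at distance at least one from $P$ in the operator norm of $\Lp$. It is thus essential that the error is measured on the unit sphere of $\HH$.
\end{example}

\subsection*{Structure of this paper}
Section~\ref{sec:related} describes the earlier proofs, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelims} fixes notation and hypotheses. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:outlook} comments on the reach of the method.

\section{Related work}
\label{sec:related}

The proof in \cite{MK} builds on the regression view of the conditional mean embedding \cite{Gruen,PM}. It identifies the Hilbert--Schmidt operators on $\HH$ with a vector-valued RKHS. It then bounds the error by a distance in the Bochner space $L^2(\pi;\HH)$, and concludes with the density of the vector-valued RKHS in that space. Both the identification and the density are taken from Carmeli, De Vito, Toigo and Umanit\`a \cite{CDTU}. This framework is used by Li et al.\ \cite{LMMG} to obtain learning rates and by Bevanda et al.\ \cite{Bev} for control systems.

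The simplest earlier proof that we know is due to Kostic, Novelli, Maurer, Ciliberto, Rosasco and Pontil \cite[Proposition 1 and Appendix B]{Kostic}. It is written for $\pi=\nu$, which is not essential. The inclusion of $\HH$ into $L^2(\nu)$ is Hilbert--Schmidt, so by the ideal property the same holds for $P\colon\HH\to\Lp$. One truncates the singular value decomposition of this operator, replaces each remaining left singular function by a nearby element of $\HH$, and adds up the errors. This even gives approximation in Hilbert--Schmidt norm. One can trade the singular vectors for an arbitrary orthonormal basis, but the argument keeps its three stages: summability, truncation and replacement. Spectral decompositions also underlie the finite-rank approximations of Klebanov, Sprungk and Sullivan \cite[Section 4.3]{KSS} and the recent analysis of a low-rank objective by Ramos et al.\ \cite{RFPP}.

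Our proof replaces the three stages by the single identity \eqref{eq:square}. Nothing is expanded in a series or truncated, and there are no errors to balance. That $P\colon\HH\to\Lp$ is compact, and indeed Hilbert--Schmidt, becomes a consequence of the argument.

Two ingredients are borrowed. The risk functional is that of Gr\"unew\"alder et al.\ \cite{Gruen}, and the idea of bounding the operator norm by a difference of risks is from \cite[Theorem 3.6]{MK}. Testing a nearly optimal approximation against one additional term is the familiar energy argument behind greedy approximation \cite{DT}, the Frieze--Kannan decomposition \cite{FK} and the Hilbert space regularity lemma of Lov\'asz and Szegedy \cite{LS}. We are not aware of an earlier proof of the present theorem along these lines.

\section{Main results}
\label{sec:main}

Let $k$ be the kernel of $\HH$ and let $\varphi(x):=k(x,\cdot)$ be its feature map. Apart from measurability, we need only that
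\[
\kappa:=\Ex[k(Y,Y)]<\infty
\]
and that $\HH$ is a dense subspace of $\Lp$. These are Assumptions~\ref{ass:moment} and~\ref{ass:dense} of Section~\ref{sec:prelims}.

\begin{theorem}[Approximation by Hilbert--Schmidt operators]
\label{thm:main}
Let $E$ be a second countable locally compact Hausdorff space with its Borel $\sigma$-field, and let $\HH\subset C_0(E)$ be an RKHS that embeds densely and continuously into $\Lp$ and $L^2(\nu)$. More generally, let $E$ be any measurable space and let $\HH$ satisfy Assumptions~\ref{ass:moment} and~\ref{ass:dense}. Then for each $\delta>0$ there is a finite-rank, and hence Hilbert--Schmidt, operator $A\colon\HH\to\HH$ with
\[
\norm{A-P}_{\HH\to\Lp}<\delta.
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.3]{MK}, both as first stated and as restated in Section 5 of that paper; see Remark~\ref{rem:hyp}. Taking $\delta=1/n$ gives the finite-rank sequence of \cite[Corollary 3.5]{MK}.
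\end{remark}

\begin{corollary}[Rank of the approximation]
\label{cor:rank}
In Theorem~\ref{thm:main} one can take $\rank A\le\lfloor\kappa/\delta^2\rfloor$. No smaller bound in terms of $\kappa$ and $\delta$ is valid.
\end{corollary}

Theorem~\ref{thm:main} rests on one inequality. Let $\FR$ be the space of bounded finite-rank operators on $\HH$. Define the \emph{least squares risk} of $A\in\FR$ and its infimum by
\[
R(A):=\Ex\big[\norm{\varphi(Y)-A^*\varphi(X)}_\HH^2\big],
\qquad R_*:=\inf_{A\in\FR}R(A).
\]

\begin{theorem}[Near-minimizers approximate $P$]
\label{thm:risk}
Under the hypotheses of Theorem~\ref{thm:main}, every $A\in\FR$ satisfies
\[
\norm{A-P}_{\HH\to\Lp}^2\le R(A)-R_*.
\]
\end{theorem}

The corresponding bound in \cite[Theorem 3.6]{MK} subtracts the risk of the conditional mean embedding instead of $R_*$. A vector-valued density theorem is then needed to show that the difference can be made small. With $R_*$, this holds by definition.

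\section{Preliminaries and Assumptions}
\label{sec:prelims}

\subsection{Conditional expectations and kernels}
We use only the defining properties of $P$ and $\varphi$, namely
\begin{align}
\Ex[h(X)f(Y)]&=\ip{h}{Pf}_{\Lp}&&\text{for } h\in\Lp,\ f\in L^2(\nu),\label{eq:P}\\
f(x)&=\ip{f}{\varphi(x)}_\HH&&\text{for } f\in\HH,\ x\in E.\label{eq:rep}
\end{align}
In particular $k(x,x)=\norm{\varphi(x)}_\HH^2$. A function and its class in $\Lp$ or $L^2(\nu)$ are denoted by the same letter.

\subsection{Assumptions on $\HH$}

\begin{assump}[Second moment]
\label{ass:moment}
The functions in $\HH$ and the function $y\mapsto k(y,y)$ are measurable, and $\kappa=\Ex[k(Y,Y)]$ is finite.
\end{assump}

\begin{assump}[Density]
\label{ass:dense}
The functions in $\HH$ belong to $\Lp$ and form a dense subspace of it.
\end{assump}

Since $f(Y)^2\le\norm{f}_\HH^2\,k(Y,Y)$, Assumption~\ref{ass:moment} gives $\HH\subset L^2(\nu)$. Thus $Pf$ is defined for all $f\in\HH$.

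\begin{remark}[The hypotheses of Mollenhauer and Koltai]
\label{rem:hyp}
The detailed version of the theorem in \cite[Section 5]{MK} requires that $\varphi$ be measurable and square integrable for $\pi$ and $\nu$, and that $\HH$ be dense in $\Lp$. This includes both of our assumptions.

In the version with $\HH\subset C_0(E)$, Assumption~\ref{ass:dense} is given and Assumption~\ref{ass:moment} is automatic. Indeed, the functions in $\HH$ are continuous, so $\norm{\varphi(y)}_\HH=\sup_{\norm{f}_\HH\le1}f(y)$ is lower semicontinuous and hence Borel. Each of them is bounded, so \eqref{eq:rep} and the uniform boundedness principle give $\sup_y\norm{\varphi(y)}_\HH<\infty$.
\end{remark}

\subsection{Finite-rank operators and their residuals}
For $h,f\in\HH$, let $h\otimes f$ be the operator $u\mapsto\ip{u}{f}_\HH\,h$. Each $A\in\FR$ is a finite sum $\sum_j h_j\otimes f_j$. By \eqref{eq:rep}, its \emph{residual} is
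\begin{equation}
\label{eq:residual}
\xi_A:=\varphi(Y)-A^*\varphi(X)=\varphi(Y)-\sum_j h_j(X)f_j,
\end{equation}
and it satisfies
\begin{equation}
\label{eq:test}
\ip{\xi_A}{f}_\HH=f(Y)-[Af](X)\qquad\text{for } f\in\HH.
\end{equation}
The real random variable $\norm{\xi_A}_\HH^2$ is a linear combination of the integrable variables $k(Y,Y)$, $h_j(X)f_j(Y)$ and $h_i(X)h_j(X)$. Hence $R(A)=\Ex[\norm{\xi_A}_\HH^2]$ is finite, and $0\le R_*\le R(0)=\kappa$.

\section{Nonparametric approximation of $P$}
\label{sec:proofs}

\subsection{Proofs of main results}
We repeat each statement under the general assumptions, starting with the risk inequality.

\begin{reprisk}
Under Assumptions~\ref{ass:moment} and~\ref{ass:dense}, every $A\in\FR$ satisfies $\norm{A-P}_{\HH\to\Lp}^2\le R(A)-R_*$.
\end{reprisk}

\begin{proof}
Fix $f\in\HH$ with $\norm{f}_\HH=1$ and put $g:=Pf-Af\in\Lp$. For $h\in\HH$, the operator $A+h\otimes f$ has residual $\xi_A-h(X)f$. By \eqref{eq:test} and \eqref{eq:P},
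\begin{equation}
\label{eq:square}
\begin{aligned}
R(A+h\otimes f)
&=R(A)-2\,\Ex\big[h(X)\big(f(Y)-[Af](X)\big)\big]+\Ex[h(X)^2]\\
&=R(A)-2\ip{h}{g}_{\Lp}+\norm{h}_{\Lp}^2\\
&=R(A)-\norm{g}_{\Lp}^2+\norm{h-g}_{\Lp}^2.
\end{aligned}
\end{equation}
The left side is at least $R_*$, and by density the last term can be made arbitrarily small. Therefore $\norm{Pf-Af}_{\Lp}^2\le R(A)-R_*$.
\end{proof}

\begin{repmain}
Under Assumptions~\ref{ass:moment} and~\ref{ass:dense}, for each $\delta>0$ some $A\in\FR$ satisfies $\norm{A-P}_{\HH\to\Lp}<\delta$.
\end{repmain}

\begin{proof}
Choose $A\in\FR$ with $R(A)<R_*+\delta^2$ and apply Theorem~\ref{thm:risk}.
\end{proof}

This completes the proof of the theorem of Mollenhauer and Koltai. The rest of the section draws further conclusions from \eqref{eq:square}.

\begin{reprank}
Under Assumptions~\ref{ass:moment} and~\ref{ass:dense}, one can take $\rank A\le N:=\lfloor\kappa/\delta^2\rfloor$ in Theorem~\ref{thm:main}, and this bound is optimal.
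\end{reprank}

\begin{proof}
Let $r_n$ be the infimum of $R$ over operators in $\FR$ of rank at most $n$. If $\rank A\le n$, the left side of \eqref{eq:square} is at least $r_{n+1}$, and so
\[
r_{n+1}\le R(A)-\norm{A-P}_{\HH\to\Lp}^2.
\]
Suppose that all operators of rank at most $N$ have error at least $\delta$. Then $r_{n+1}\le r_n-\delta^2$ for $n=0,\dots,N$. As $r_0=\kappa$, we get $r_{N+1}\le\kappa-(N+1)\delta^2<0$, which is impossible.

For optimality, let $\kappa$ and $\delta$ be given with $N\ge1$. Take $X=Y$ uniform on $E=\{1,\dots,N\}$ and $k(x,y)=\kappa\,\mathbf 1_{\{x=y\}}$. Then $\norm{Pf}_{\Lp}^2=\kappa/N\ge\delta^2$ for every unit vector $f\in\HH$. An operator of rank less than $N$ annihilates some unit vector, so its error is at least $\delta$.
\end{proof}

\subsection{Approximation in Hilbert--Schmidt norm}
Varying several directions at once recovers the stronger norm used in \cite{Kostic}. For a linear map $T\colon\HH\to\Lp$, the squared Hilbert--Schmidt norm $\norm{T}_{S_2}^2$ is the supremum of $\sum_j\norm{Te_j}_{\Lp}^2$ over all finite orthonormal families $(e_j)$ in $\HH$.

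\begin{proposition}
\label{prop:hs}
Under Assumptions~\ref{ass:moment} and~\ref{ass:dense}, every $A\in\FR$ satisfies $\norm{A-P}_{S_2}^2=R(A)-R_*$. In particular, Theorem~\ref{thm:main} also holds in Hilbert--Schmidt norm.
\end{proposition}

\begin{proof}
Let $e_1,\dots,e_m\in\HH$ be orthonormal, let $h_1,\dots,h_m\in\HH$, and put $g_j:=Pe_j-Ae_j$. The operator $B=A+\sum_j h_j\otimes e_j$ has residual $\xi_A-\sum_j h_j(X)e_j$. The computation in \eqref{eq:square} gives
\[
R(B)=R(A)-\sum_j\norm{g_j}_{\Lp}^2+\sum_j\norm{h_j-g_j}_{\Lp}^2.
\]
Every $B\in\FR$ has this form: let the $e_j$ span the finite-dimensional space $(\ker(B-A))^\perp$ and take $h_j=(B-A)e_j$. Taking the infimum first over the $h_j$ and then over the families $(e_j)$ yields $R_*=R(A)-\norm{A-P}_{S_2}^2$.
\end{proof}

\begin{remark}[How much density is needed]
Density was used only to approximate functions $Pf-Af$ with $f\in\HH$. All results therefore remain true if Assumption~\ref{ass:dense} is weakened to the requirement that $\HH\subset\Lp$ and that $P\HH$ lie in the closure of $\HH$ in $\Lp$. This is the condition of \cite[Proposition 1]{Kostic}. It is also necessary for the conclusion of Theorem~\ref{thm:main}, which exhibits each $Pf$ as a limit of functions $Af\in\HH$.
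\end{remark}

\section{Outlook}
\label{sec:outlook}

In \eqref{eq:residual} and \eqref{eq:square}, the functions $h_j$ and $h$ enter only through their values at $X$. If the residual is defined by the last expression in \eqref{eq:residual}, they may be taken from any dense linear subspace $V\subset\Lp$. The same proof then gives finite-rank approximations $A\colon\HH\to V$, and $X$ and $Y$ may take values in different spaces.

The argument gives no control of the norm of $A$ as an operator on $\HH$, and it gives no statistical rates. These require further assumptions on the joint law of $X$ and $Y$, such as the source conditions of \cite{LMMG}.

\begin{thebibliography}{99}

\bibitem{Bev}
P.~Bevanda, B.~Driessen, L.~C. Iacob, S.~Sosnowski, R.~T\'oth and S.~Hirche.
Nonparametric control Koopman operators. arXiv:2405.07312.

\bibitem{CDTU}
C.~Carmeli, E.~De Vito, A.~Toigo and V.~Umanit\`a.
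Vector valued reproducing kernel Hilbert spaces and universality.
\emph{Analysis and Applications}, 8:19--61, 2010.

\bibitem{DT}
R.~A. DeVore and V.~N. Temlyakov.
Some remarks on greedy algorithms.
\emph{Advances in Computational Mathematics}, 5:173--187, 1996.

\bibitem{FK}
A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications.
\emph{Combinatorica}, 19:175--220, 1999.

\bibitem{Gruen}
S.~Gr\"unew\"alder, G.~Lever, L.~Baldassarre, S.~Patterson, A.~Gretton and M.~Pontil.
Conditional mean embeddings as regressors.
In \emph{International Conference on Machine Learning}, 2012.

\bibitem{KSS}
I.~Klebanov, B.~Sprungk and T.~J. Sullivan.
The linear conditional expectation in Hilbert space.
\emph{Bernoulli}, 27, 2021. arXiv:2008.12070.

\bibitem{Kostic}
V.~R. Kostic, P.~Novelli, A.~Maurer, C.~Ciliberto, L.~Rosasco and M.~Pontil.
Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces.
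In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2205.14027.

\bibitem{LMMG}
Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton.
Optimal rates for regularized conditional mean embedding learning.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2208.01711.

\bibitem{LS}
L.~Lov\'asz and B.~Szegedy.
Szemer\'edi's lemma for the analyst.
\emph{Geometric and Functional Analysis}, 17:252--270, 2007.

\bibitem{MK}
M.~Mollenhauer and P.~Koltai.
Nonparametric approximation of conditional expectation operators.
arXiv:2012.12917, 2020. Numbering refers to the revised version.

\bibitem{PM}
J.~Park and K.~Muandet.
A measure-theoretic approach to kernel conditional mean embeddings.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2002.03689.

\bibitem{RFPP}
T.~Ramos, A.~Fr\"ohlich, D.~Perazzo and M.~Pontil.
Learning conditional expectation operators via functional Newton updates.
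arXiv:2609.35598, 2026.

\end{thebibliography}

\end{document}
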